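\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,stmaryrd}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\px}{\sigma_{\mathrm{x}}}
\newcommand{\pz}{\sigma_{\mathrm{z}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\mel}[3]{\langle #1|#2|#3\rangle}
\newcommand{\cnop}{\boxast}
\newcommand{\vnop}{\varoast}

\begin{document}

\title{A Short Proof of the Paired-Measurement Decomposition
for Symmetric Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
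Belief propagation with quantum messages (BPQM) decodes classical codes on
classical-quantum channels by local operations. In 2022, Brandsen, Mandal, and
Pfister extended it to mixed states using a paired measurement. This measurement
turns a binary-input symmetric channel with output dimension $2n$ into a
classical mixture of $n$ symmetric qubit channels, and it preserves the minimum
error probability for equiprobable inputs. In this work, we prove that
decomposition by taking the singular value decomposition of one block of the
output state. We also correct its statement. The original pairing of each basis
vector with its image under the channel symmetry $U$ is possible exactly when
$\Tr U=0$, which covers the uses in the decoder. In that case, our proof needs
no separate treatment of zero eigenvalues. For general $U$, we obtain the same
decomposition by choosing $|\Tr U|/2$ of the pairs differently, and this number
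cannot be reduced.
\end{abstract}

\section{Introduction}

Iterative decoding goes back to Gallager's low-density parity-check (LDPC)
codes~\cite{Gallager} and is now understood as an instance of Pearl's belief
propagation~\cite{Pearl}. Its analysis on symmetric binary-input channels is
helped by the fact that every such channel is a mixture of binary symmetric
channels~\cite{RU}. Thus, the reliability of a message is described by a single
number.

When the channel output is a quantum state, the receiver can gain by measuring
many outputs jointly. Renes showed how to organize such a measurement along a
tree factor graph for the pure-state channel (PSC)~\cite{Renes17}. The resulting
algorithm, belief propagation with quantum messages (BPQM), was studied further
in~\cite{Rengaswamy}. Piveteau and Renes proved that it is both bit and block
optimal in this setting~\cite{PR22}. More recently, it has been extended on
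pure-state channels to codes with small trellises~\cite{PR25} and to larger
input alphabets~\cite{MP26}.

Brandsen, Mandal, and Pfister~\cite{BMP} introduced paired-measurement BPQM
(PMBPQM) for binary-input symmetric classical-quantum (BSCQ) channels
$W(z)=U^z\rho U^z$. The main structural result of their paper is given by
Lemmas~6 and~7 there. It says that the eigenvectors of $M=W(0)-W(1)$ can be
arranged in pairs $\ket{v_j},U\ket{v_j}$, that measuring the index $j$ does not
increase the minimum error probability, and that the channel left after this
measurement is a mixture of symmetric qubit channels. These lemmas are also the
basis of the polar decoder in~\cite{MBP}, where they are quoted from~\cite{BMP}.
We know of no other proof.

The proof in~\cite{BMP} diagonalizes $M$ and uses $U$ to match the eigenvalues
$\lambda$ and $-\lambda$. This does not pair the vectors in the kernel of $M$,
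and most of the proof is spent there. It shows that the kernel is invariant
under $U$, argues that the two outputs agree on it, diagonalizes $U$ and $\rho$
simultaneously on it, changes the signs of $U$, and recombines the eigenvectors.

In this work, we start from the eigenspaces of $U$ instead. With respect to
them, the input only changes the sign of the off-diagonal block of $\rho$. The
left and right singular vectors of that block come already paired, whether or
not the singular value is zero. When $\Tr U=0$, their sums and differences are
the required basis, and the qubit channels can be read from a $2\times2$ matrix.
When $\Tr U\neq0$, some directions are left over, and we pair them after one
more diagonalization. The only result needed is the spectral theorem.

The condition on the trace is missing from~\cite{BMP}. If $\Tr U\neq0$, no basis
of the form $\{\ket{v_j},U\ket{v_j}\}$ is orthonormal, and
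Lemma~\ref{lem:trace} gives a channel for which no other choice of symmetry
operator helps. Thus, the literal statement is false in that case.
Theorem~\ref{thm:main} gives the original statement when $\Tr U=0$. For every
other $U$, it still gives $n$ rank-two projectors, the minimum error
probability, and the mixture of qubit channels, while changing as few pairs as
possible.

The ingredients are classical. The relation between the singular vectors of $B$
and the eigenvectors of
$\left(\begin{smallmatrix}0&B\\B^\dag&0\end{smallmatrix}\right)$ is associated
with Jordan and Wielandt~\cite[Sec.~7.3]{HJ},~\cite{Stewart}. Splitting a state
into parts that are even and odd under $U$ is the simplest case of the mode
decomposition in~\cite{MS}. The idea of pairing eigenvectors of $\rho$ on the
leftover directions is adapted from~\cite{BMP}. Our contribution is the shorter
route to the decomposition and the corrected statement.

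\section{Notation}

We write $[n]=\{1,\ldots,n\}$, $\cH_d=\mathbb{C}^d$, and $\cD(\cH_d)$ for the
density matrices on $\cH_d$. The matrices $\px,\pz$ are the usual Pauli
matrices, and the Hadamard matrix $H=(\px+\pz)/\sqrt2$ satisfies $H\pz H=\px$.
For an angle $\theta$, let
$\ket{\theta}=\cos\frac\theta2\ket0+\sin\frac\theta2\ket1$. The
\emph{compression} of a matrix $A$ to the range of an orthogonal projector $\Pi$
is $\Pi A\Pi$, viewed as an operator on that range.

Let $B$ be a linear map between two finite-dimensional Hilbert spaces, and let
$m$ be the smaller of their dimensions. The singular value decomposition (SVD)
is
\begin{equation}\label{eq:svd}
B=\sum_{j=1}^m s_j\ketbra{e_j}{f_j},\qquad s_j\geq0,
\end{equation}
where the $\ket{e_j}$ are orthonormal in the target and the $\ket{f_j}$ are
orthonormal in the domain. For completeness, we recall why it exists. Replacing
$B$ by $B^\dag$ if needed, assume that the domain has dimension $m$, and let
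$\{\ket{f_j}\}$ be an orthonormal eigenbasis of $B^\dag B$. Then, the vectors
$B\ket{f_j}$ are pairwise orthogonal, so they are non-negative multiples of $m$
orthonormal vectors $\ket{e_j}$.

\subsection{Classical Quantum Channels}

\begin{defn}
A \emph{BSCQ channel} is a map $W\colon\{0,1\}\to\cD(\cH_d)$ of the form
$W(z)=U^z\rho U^z$, where $U$ is unitary and $U^2=\I$. Any such $U$ is a
\emph{symmetry operator} of $W$. We set $M\coloneqq W(0)-W(1)$ and call $W$ a
\emph{qubit channel} when $d=2$.
\end{defn}

\begin{defn}
A \emph{Helstrom measurement} for $W$ is a projective measurement
$\{\Pi,\I-\Pi\}$ such that the range of $\Pi$ contains the positive eigenspaces
of $M$ and is orthogonal to the negative ones.
\end{defn}

For equiprobable inputs, a measurement $\{E,\I-E\}$ succeeds with probability
$\frac12+\frac12\Tr[EM]$. Hence, every Helstrom measurement is optimal, however
it divides the kernel of $M$~\cite{Helstrom}.

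\section{Paired-Measurement BPQM}

\subsection{Representation of Symmetric CQ Channels}

As in~\cite{BMP}, we take the output dimension to be $2n$. An odd dimension can
be made even by adjoining an unused direction.

\begin{defn}
An orthonormal basis $\{\ket{v_j},\ket{w_j}\}_{j\in[n]}$ of $\cH_{2n}$ defines a
\emph{paired measurement} with projectors
\[
\Pi_j\coloneqq\proj{v_j}+\proj{w_j}.
\]
After outcome $j$, the map $K_j\coloneqq\ketbra0{v_j}+\ketbra1{w_j}$ identifies
the range of $\Pi_j$ with a qubit. The \emph{post-measurement channel} is
\[
\tilde W(z)\coloneqq\sum_{j=1}^n K_jW(z)K_j^\dag\otimes\proj j.
\]
\end{defn}

\begin{thm}\label{thm:main}
Let $W(z)=U^z\rho U^z$ be a BSCQ channel on $\cH_{2n}$ and let
$m=n-\frac12|\Tr U|$. There is an orthonormal basis
$\{\ket{v_j},\ket{w_j}\}_{j\in[n]}$, with $\ket{w_j}=U\ket{v_j}$ for $j\leq m$,
that has the following properties.
\begin{enumerate}
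\item[(a)] There are $\lambda_j\geq0$, equal to zero for $j>m$, such that
\[
M\ket{v_j}=\lambda_j\ket{v_j},\qquad M\ket{w_j}=-\lambda_j\ket{w_j}.
\]
The paired measurement, followed on outcome $j$ by
$\{\proj{v_j},\proj{w_j}\}$, implements a Helstrom measurement for $W$.
\item[(b)] Outcome $j$ has probability $p_j=\Tr[\Pi_j\rho]$ for both inputs, and
\[
\tilde W(z)=\sum_{j=1}^n p_j\,\px^z\rho_j\px^z\otimes\proj j.
\]
Here, terms with $p_j=0$ are omitted and $\rho_j$ is the real density matrix
\[
\rho_j=\frac1{p_j}
\begin{pmatrix}
\mel{v_j}{\rho}{v_j}&\mel{v_j}{\rho}{w_j}\\
\mel{w_j}{\rho}{v_j}&\mel{w_j}{\rho}{w_j}
\end{pmatrix}.
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The projectors $P_\pm=(\I\pm U)/2$ have ranks $n\pm\frac12\Tr U$, and the
smaller rank is $m$. Let $B=P_+\rho P_-$. Since $U=P_+-P_-$, we have
\[
M=\rho-U\rho U=2(B+B^\dag).
\]
Take the SVD~\eqref{eq:svd} of $B$ as a map from the range of $P_-$ to the range
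of $P_+$. This gives $2m$ orthonormal vectors $\ket{e_j},\ket{f_j}$. If $m<n$,
compress $\rho$ to their orthogonal complement, let
$\{\ket{e_j},\ket{f_j}\}_{j>m}$ be an orthonormal eigenbasis of the compression,
and put $s_j=0$ for $j>m$. In either case,
\begin{equation}\label{eq:offdiag}
\mel{e_j}{\rho}{f_j}=s_j\qquad\text{for all }j\in[n].
\end{equation}
Now, define
\[
\ket{v_j}=\frac{\ket{e_j}+\ket{f_j}}{\sqrt2},\qquad
\ket{w_j}=\frac{\ket{e_j}-\ket{f_j}}{\sqrt2}.
\]
For $j\leq m$, $U$ fixes $\ket{e_j}$ and negates $\ket{f_j}$, so
$\ket{w_j}=U\ket{v_j}$. Also,
\begin{align}
M&=\sum_{j=1}^n2s_j\big(\ketbra{e_j}{f_j}+\ketbra{f_j}{e_j}\big)\label{eq:M}\\
&=\sum_{j=1}^n2s_j\big(\proj{v_j}-\proj{w_j}\big).\nonumber
\end{align}
This proves (a) with $\lambda_j=2s_j$, because the two-stage measurement decides
$z=0$ according to the projector $\sum_j\proj{v_j}$.

By~\eqref{eq:offdiag} and~\eqref{eq:M}, the compression of $W(z)=\rho-zM$ to the
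$j$-th plane, written in the basis $\ket{e_j},\ket{f_j}$, is
\begin{equation}\label{eq:block}
\begin{pmatrix}
\mel{e_j}{\rho}{e_j}&(-1)^zs_j\\
(-1)^zs_j&\mel{f_j}{\rho}{f_j}
\end{pmatrix}
=\pz^zR_j\pz^z,
\end{equation}
where $R_j$ is real and positive semidefinite with trace $p_j$. Changing to the
basis $\ket{v_j},\ket{w_j}$ conjugates this matrix by $H$. Thus,
$K_jW(z)K_j^\dag=\px^z(HR_jH)\px^z$, which is (b).
\end{IEEEproof}

\vspace{1.5mm}
When $\Tr U=0$, we have $\ket{w_j}=U\ket{v_j}$ for every $j$. Then, parts (a)
and (b) are Lemmas~6 and~7 of~\cite{BMP}, including the existence of the basis.
Definition~5 of~\cite{BMP} allows any basis of this form when eigenvalues are
repeated, and the next lemma covers all such choices.

\begin{lem}
Properties (a) and (b) hold for every orthonormal basis of the form
$\{\ket{v_j},\ket{w_j}=U\ket{v_j}\}_{j\in[n]}$ in which the $\ket{v_j}$ are
eigenvectors of $M$ with non-negative eigenvalues.
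\end{lem}

\begin{IEEEproof}
Here, $\Tr U=0$ and $m=n$. The identity $MU=-UM$ gives (a), and $K_jU=\px K_j$
gives the form of $\tilde W$ in (b). Finally, $\rho_j$ is real because
$MU=\rho U-U\rho$ implies
$\mel{v_j}{\rho}{w_j}-\mel{w_j}{\rho}{v_j}=\mel{v_j}{M}{w_j}=0$.
\end{IEEEproof}

\vspace{1.5mm}
The normal form for qubit channels~\cite[Lemma~4]{BMP} is the case $n=1$
of~\eqref{eq:block}. It shows that every qubit BSCQ channel is unitarily
equivalent to
\begin{equation}\label{eq:qubit}
W_{c,t}(z)\coloneqq\tfrac12\big(\I+c\,\pz+(-1)^zt\,\px\big)
\end{equation}
for some real $c$ and $t\geq0$ with $c^2+t^2\leq1$. Writing
$(c,t)=(1-q)(\cos\theta,\sin\theta)$ gives
$W_{c,t}(0)=(1-q)\proj\theta+\frac q2\I$, and conjugating by $H$ gives the form
used there.

\subsection{The Trace of the Symmetry Operator}

Now, we show that the exceptional pairs in Theorem~\ref{thm:main} cannot be
avoided.

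\begin{lem}\label{lem:trace}
In any orthonormal basis $\{\ket{v_j},\ket{w_j}\}_{j\in[n]}$, at most
$n-\frac12|\Tr U|$ pairs satisfy $\ket{w_j}=U\ket{v_j}$. Moreover, there is a
BSCQ channel on $\cH_4$ all of whose symmetry operators have trace $\pm2$.
\end{lem}

\begin{IEEEproof}
If $k$ pairs satisfy the identity, then their sums and differences give $k$
orthogonal eigenvectors of $U$ for each of the eigenvalues $1$ and $-1$. Hence,
$k\leq n-\frac12|\Tr U|$.

For the second claim, let $\epsilon=(-1)^z$ and consider
\[
W(z)=\frac1{14}
\begin{pmatrix}
2&0&0&\epsilon\\
0&3&0&\epsilon\\
0&0&4&\epsilon\\
\epsilon&\epsilon&\epsilon&5
\end{pmatrix}.
\]
These matrices have unit trace and are positive definite by diagonal dominance.
They are exchanged by $U=\operatorname{diag}(1,1,1,-1)$. Any symmetry operator
$V$ commutes with $W(0)+W(1)$, which is diagonal with distinct entries. So, $V$
is diagonal with entries $\pm1$. The last column then forces $V_{ii}V_{44}=-1$
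for $i\in[3]$, and therefore $V=\pm U$.
\end{IEEEproof}

\vspace{1.5mm}
The proof in~\cite{BMP} replaces $U$ by a traceless operator and asserts that
this is again a symmetry of $W$. The example rules this out. That argument
checks the block of $\rho$ on $\ker M$, but not the blocks that couple $\ker M$
to its complement. The assertion does become true after the paired measurement.
By Theorem~\ref{thm:main}, the traceless involution
\[
\tilde U=\sum_{j=1}^n\big(\ketbra{v_j}{w_j}+\ketbra{w_j}{v_j}\big)
\]
agrees with $U$ on the first $m$ planes and is a symmetry of
$z\mapsto\sum_j\Pi_jW(z)\Pi_j$. With $\tilde U\ket{v_j}$ in place of
$U\ket{v_j}$, the measurements and the formulas for $p_j$ and $\rho_j$
in~\cite[Lemmas~6 and~7]{BMP} are valid for every BSCQ channel on $\cH_{2n}$.

\subsection{Channel Combining for Bit and Check Nodes}

PMBPQM applies the paired measurement to the combined
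channels~\cite{Renes18,BMP}
\begin{align*}
[W\vnop W'](z)&=W(z)\otimes W'(z),\\
[W\cnop W'](z)&=\tfrac12\sum_{z'\in\{0,1\}}W(z\oplus z')\otimes W'(z'),
\end{align*}
where $W$ and $W'$ are qubit channels. In the form~\eqref{eq:qubit}, these have
the symmetry operators $\pz\otimes\pz$ and $\pz\otimes\I$, respectively. Both
are traceless, so Lemma~\ref{lem:trace} does not affect these decoding steps.

The known update rules for check nodes, and for bit nodes on the
PSC~\cite{Renes17,BMP,MBP}, follow easily because the SVD of $B$ is visible by
inspection. The PSC $W_\theta$, for $\theta\in[0,\pi]$, is~\eqref{eq:qubit} with
$(c,t)=(\cos\theta,\sin\theta)$. Its outputs are $\ket{\pm\theta}$.

\begin{lem}
For each of the following channels, the paired measurement of
Theorem~\ref{thm:main} can be chosen so that it does not disturb the output.
The resulting qubit channels are given in the bases $\ket{e_j},\ket{f_j}$.
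\begin{enumerate}
\item[(i)] For $W_{c,t}\cnop W_{c',t'}$, the two outcomes have probabilities
$p_\pm=(1\pm cc')/2$. When $p_\pm>0$, they give $W_{c_\pm,t_\pm}$ with
\[
c_\pm=\frac{c\pm c'}{1\pm cc'},\qquad t_\pm=\frac{tt'}{1\pm cc'}.
\]
This is a PSC if both input channels are.
\item[(ii)] For $W_\theta\vnop W_{\theta'}$, one outcome is certain. It gives
$W_\phi$ with $\cos\phi=\cos\theta\cos\theta'$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
In case (i), the output is
\[
\tfrac14\big((\I+c\,\pz)\otimes(\I+c'\pz)+(-1)^ztt'\,\px\otimes\px\big).
\]
Thus, $B=\frac{tt'}4(\ketbra{00}{11}+\ketbra{01}{10})$, which is already an SVD.
The output is block diagonal with respect to the two planes
$(\ket{00},\ket{11})$ and $(\ket{01},\ket{10})$. Its blocks are
\[
\tfrac14\big((1\pm cc')\I+(c\pm c')\pz+(-1)^ztt'\px\big),
\]
as claimed. Purity is preserved because
$(c\pm c')^2+(1-c^2)(1-c'^2)=(1\pm cc')^2$.

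In case (ii), let $\ket\psi=\ket\theta\otimes\ket{\theta'}$. Write
$P_+\ket\psi=\alpha\ket{e_1}$ and $P_-\ket\psi=\beta\ket{f_1}$ with
$\alpha,\beta\geq0$ and unit vectors in the ranges of $P_\pm$. Then,
$B=\alpha\beta\ketbra{e_1}{f_1}$, and the output
$\alpha\ket{e_1}+(-1)^z\beta\ket{f_1}$ lies in the first plane. This is $W_\phi$
with $\cos\phi=\alpha^2-\beta^2=\mel{\psi}{U}{\psi}=\cos\theta\cos\theta'$.
\end{IEEEproof}

\section{Conclusions}

The paired measurement of a BSCQ channel with a traceless symmetry operator is
given by the singular vectors of one block of the output state. This yields the
decomposition of~\cite{BMP} directly, and one more diagonalization gives a
corrected version for every symmetry operator. The decomposition preserves the
minimum error probability of the channel being measured, with equiprobable
inputs. It may still discard information that is useful at later nodes, and we
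do not address the question in~\cite{BMP} of how far PMBPQM can be from the
collective Helstrom measurement.

\begin{thebibliography}{99}

\bibitem{Gallager}
R.~G. Gallager, ``Low-density parity-check codes,'' \emph{IRE Trans.\ Inform.\
Theory}, vol.~8, no.~1, pp.~21--28, 1962.

\bibitem{Pearl}
J.~Pearl, ``Reverend Bayes on inference engines: A distributed hierarchical
approach,'' in \emph{AAAI Conf.\ Artificial Intelligence}, 1982.

\bibitem{RU}
T.~J. Richardson and R.~L. Urbanke, \emph{Modern Coding Theory}. Cambridge
University Press, 2008.

\bibitem{Renes17}
J.~M. Renes, ``Belief propagation decoding of quantum channels by passing
quantum messages,'' \emph{New J.\ Phys.}, vol.~19, no.~7, p.~072001, 2017.

\bibitem{Rengaswamy}
N.~Rengaswamy, K.~P. Seshadreesan, S.~Guha, and H.~D. Pfister, ``Belief
propagation with quantum messages for quantum-enhanced classical
communications,'' \emph{npj Quantum Inf.}, vol.~7, p.~97, 2021.

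\bibitem{PR22}
C.~Piveteau and J.~M. Renes, ``Quantum message-passing algorithm for optimal and
efficient decoding,'' \emph{Quantum}, vol.~6, p.~784, 2022.

\bibitem{PR25}
C.~Piveteau and J.~M. Renes, ``Efficient and optimal quantum state
discrimination via quantum belief propagation,'' arXiv:2509.19441, 2025.

\bibitem{MP26}
A.~Mandal and H.~D. Pfister, ``Belief propagation with quantum messages for
symmetric $q$-ary pure-state channels,'' arXiv:2601.21330, 2026.

\bibitem{BMP}
S.~Brandsen, A.~Mandal, and H.~D. Pfister, ``Belief propagation with quantum
messages for symmetric classical-quantum channels,'' in \emph{Proc.\ IEEE
Inform.\ Theory Workshop}, pp.~494--499, 2022. Statement numbers refer to
arXiv:2207.04984.

\bibitem{MBP}
A.~Mandal, S.~Brandsen, and H.~D. Pfister, ``Polar codes for CQ channels:
Decoding via belief-propagation with quantum messages,'' arXiv:2401.07167, 2024.

\bibitem{HJ}
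R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge
University Press, 2013.

\bibitem{Stewart}
G.~W. Stewart, ``On the early history of the singular value decomposition,''
\emph{SIAM Review}, vol.~35, no.~4, pp.~551--566, 1993.

\bibitem{MS}
I.~Marvian and R.~W. Spekkens, ``Modes of asymmetry: The application of harmonic
analysis to symmetric quantum dynamics and quantum reference frames,''
\emph{Phys.\ Rev.\ A}, vol.~90, p.~062110, 2014.

\bibitem{Helstrom}
C.~W. Helstrom, ``Quantum detection and estimation theory,'' \emph{J.\ Stat.\
Phys.}, vol.~1, no.~2, pp.~231--252, 1969.

\bibitem{Renes18}
J.~M. Renes, ``Duality of channels and codes,'' \emph{IEEE Trans.\ Inform.\
Theory}, vol.~64, no.~1, pp.~577--592, 2018.

\end{thebibliography}

\end{document}
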